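\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\comp}{comp}

\begin{document}

\title{The Complexity of Semilinear Kolmogorov Equations in a Hilbert Space: Linear Parabolic Dynamics with Degenerate Additive Noise}
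\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semilinear Kolmogorov equation of a linear stochastic evolution equation with additive noise in a Hilbert space. The terminal condition and the gradient dependent nonlinearity are only Lipschitz, and the noise may be arbitrarily degenerate. We count the evaluations of these two functions that a randomized algorithm needs in order to compute one value of the solution with accuracy $\eps$. For the heat equation on a bounded domain of $\R^m$, we prove that $\eps^{-\max(2,m)-o(1)}$ evaluations suffice for every Hilbert--Schmidt noise operator, and that for a suitable noise no algorithm has a smaller exponent. Under the stronger Lipschitz condition of Castro \cite{castro}, and for a noise covariance whose trace has a polynomial tail, the Monte Carlo cost $\eps^{-2-o(1)}$ is reached for every quasi-contractive analytic semigroup. The algorithm is a multilevel Picard scheme whose branches are steered by small controls until they recombine.
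\end{abstract}

\tableofcontents

\section{Introduction}

Let $H,U$ be real separable Hilbert spaces, let $A$ generate a $C_0$-semigroup $S$ on $H$, and let $B\in L(U,H)$. Our subject is the cost of solving the Kolmogorov equation
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\partial_t u+\langle\nabla u,Ax\rangle+\tfrac12\tr(BB^*\nabla^2u)+\psi(t,x,u,B^*\nabla u)&=0, && (t,x)\in[0,1)\times H,\\
u(1,x)&=\phi(x), && x\in H.
\end{aligned}
\right.
\end{equation}
Any finite horizon reduces to $1$ by a change of time scale. Following Fuhrman and Tessitore \cite{FT}, we read \eqref{eq:pde} through the system
\begin{align}
X_t&=S(t)x+\int_0^tS(t-r)B\,dW_r,\label{eq:fwd}\\
Y_t&=\phi(X_1)+\int_t^1\psi(s,X_s,Y_s,Z_s)\,ds-\int_t^1\langle Z_s,dW_s\rangle,\label{eq:bwd}
\end{align}
where $W$ is a cylindrical Wiener process on $U$, and we put $u(0,x)=Y_0$. No classical solution is required. The choice $\psi=\inf_a\{\ell(x,a)+\langle b(x,a),z\rangle\}$ gives the Hamilton--Jacobi--Bellman equation of the controlled system $dX=(AX+Bb(X,a))dt+B\,dW$. A typical example is a heated body which is perturbed and controlled through a few sources. There $B$ is far from invertible.

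\medskip

Castro \cite{castro} carried the deep backward scheme of Hur\'e, Pham and Warin \cite{HPW} to Hilbert spaces, by means of networks called Deep-H-Onets, and proved its consistency under regularity hypotheses. Cohen, de Feo, Hebner and Sirignano \cite{CFHS} later proved universal approximation theorems for fully nonlinear equations. These results do not bound the cost. The last comment of \cite{castro} leaves open whether the complexity can avoid exponential growth in $1/\eps$, which is the form that the curse of dimensionality takes in a Hilbert space. There is reason for doubt, since general Lipschitz operators require exponentially large networks \cite{LS}.

\medskip

In finite dimension much more is known. Multilevel Picard methods \cite{EHJK,HJKNW} have polynomial cost when $\psi$ does not depend on the gradient. Gradient dependence, with summable coordinatewise Lipschitz constants, was treated by Hutzenthaler, Jentzen and Kruse \cite{HJK} for the Laplacian, and by Neufeld, Nguyen and Wu \cite{NW,NNW} for nondegenerate diffusions. Very recently, Beretti, Do, Fern\'andez-Hern\'andez, Jentzen and Kuckuck \cite{RLP} obtained the cost $O(d^2\eps^{-7})$ for the Laplacian on $\R^d$ and nonlinearities with Lipschitz derivative. These gradient dependent results all use nondegeneracy: a directional derivative of the transition semigroup at time $t$ is represented by a Bismut weight of size $t^{-1/2}$. For \eqref{eq:fwd} such a weight exists only under a null controllability condition \cite{DPZ}, and even then it can be exponentially large in $1/t$. A Galerkin truncation does not restore uniform bounds.

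\medskip

The purpose of this paper is to determine the exponent of the complexity of \eqref{eq:pde} for parabolic dynamics, with no controllability assumption and with Lipschitz data. Cost is the number of evaluations of $\phi$ and $\psi$. Our main results, Theorems \ref{MT1} and \ref{MT2}, imply the following.
\begin{itemize}
\item Let $A$ be the Dirichlet Laplacian on a bounded domain of $\R^m$, and let $\psi$ be Lipschitz in $z$ for the norm of $U$, as in \cite{FT}. For every Hilbert--Schmidt $B$, and for every bounded $B$ if $m=1$, the cost is at most $\eps^{-\max(2,m)-o(1)}$. There is a Hilbert--Schmidt $B$ for which every randomized algorithm needs $\eps^{-\max(2,m)+o(1)}$ evaluations.
\item Let the noise be a $Q$-Wiener process in a space $V$, where the trace of $Q$ has a polynomial tail and $B$ is bounded on $V$. Let $\psi$ be Lipschitz in $z$ for the norm of $V$, as in \cite{castro}. For every quasi-contractive analytic semigroup the cost is at most $\eps^{-2-o(1)}$. If $X_1$ is not confined to a finite dimensional space, the exponent $2$ is necessary already for $\psi=0$.
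\end{itemize}
This answers the question of \cite{castro} for linear parabolic dynamics with additive noise. The model of \cite{castro} also allows a general nonlinear drift and multiplicative noise, which we do not treat.

\medskip

The upper bound has two ingredients. First, we add a very small nondegenerate noise. The variance of the resulting Bismut weight, integrated in time, is bounded by the increment of a log-determinant. It therefore depends only logarithmically on the added noise, and linearly on the number of modes that the semigroup has not yet damped. Logarithms cannot be ignored, however. There are about $\log(1/\eps)/\log\log(1/\eps)$ nested Picard levels, so one logarithm per level changes the exponent. The second ingredient removes this loss. We draw many samples which share a noisy observation of their own future, and we steer them to a common point by small controls. Their descendants then coincide and are computed only once.

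Several ideas come from elsewhere. The telescoping over Picard iterates is that of \cite{EHJK,HJKNW}. Regularized Gramians and approximate controls are central to Hairer and Mattingly \cite{HM}. Our log-determinant is a Gaussian form of the relation between information drift and entropy \cite{AIS}. Our importance sampling is in the spirit of \cite{CM}, and the sharing of descendants through likelihood ratios goes back to the stochastic mesh \cite{BG}. The lower bound embeds in \eqref{eq:pde} a variant of the recursive Fourier sampling problem of Bernstein and Vazirani \cite{BV}; see also \cite{HH}.

\medskip

\noindent{\bf Organization of this paper.} Section \ref{sec:pre} fixes notation and recalls known facts. Section \ref{sec:system} states the assumptions and estimates the weights. The scheme is defined in Section \ref{sec:scheme}, and the hard data are built in Section \ref{sec:hard}. Section \ref{sec:main} contains the main theorems and their proofs.

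\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

{\bf Operators.} We write $|\cdot|$ for norms of vectors, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\preceq$ for the order of symmetric operators. On any Euclidean space, $\gamma$ denotes both the standard Gaussian measure and its density.

\medskip

\noindent{\bf Algorithms.} A randomized algorithm knows $A$, $B$ and the class of data. It learns about $\phi$ and $\psi$ only through exact evaluations, at points that it may choose adaptively and at random. Its \emph{cost} is the largest number of evaluations that it makes.

\subsection{Backward equations}

A backward equation on $[0,1]$ with terminal value $\Phi$ and a driver $f$ that is uniformly Lipschitz in $(y,z)$ has a unique solution when the data are square integrable. For $k\in\{2,4\}$,
\begin{equation}\label{eq:apriori}
\E\Big[\sup_t|Y_t|^k+\Big(\int_0^1|Z_t|^2dt\Big)^{k/2}\Big]\le C\,\E\Big[|\Phi|^k+\Big(\int_0^1|f(t,0,0)|dt\Big)^k\Big],
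\end{equation}
where $C$ depends only on the Lipschitz constant \cite{BDHPS,FT}. Applied to the difference of two equations, this gives
\begin{equation}\label{eq:stab}
|Y_0-Y_0'|^2\le C\,\E\Big[|\Phi-\Phi'|^2+\Big(\int_0^1|(f-f')(t,Y_t,Z_t)|dt\Big)^2\Big].
\end{equation}
We use two further facts in finite dimension. For Markovian data, $(Y_t,Z_t)$ is a Borel function of $(t,X_t)$ \cite[Theorem 4.1]{EPQ}. If $f$ depends only on $(t,z)$, and $\Phi=\varphi(\int p(t)dW_t)$ with $p$ a bounded deterministic matrix function, then
\begin{equation}\label{eq:Zbound}
|Z_t|\le\|p(t)\|\operatorname{Lip}(\varphi).
\end{equation}
Indeed, for smooth data \cite[Proposition 5.3]{EPQ} shows that $Z_t$ is a conditional expectation of $p(t)^*\nabla\varphi$ under an equivalent measure. The general case follows by mollification.

\subsection{Some useful lemmas}

If $\Xi_t=\Xi_0+\int_0^tG(r)G(r)^*dr$ with $\Xi_0$ a positive definite matrix, then Jacobi's formula gives
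\begin{equation}\label{eq:jacobi}
\frac{d}{dt}\log\det\Xi_t=\tr\big(G(t)^*\Xi_t^{-1}G(t)\big).
\end{equation}
The next lemma lets us shift a Gaussian sample and absorb a quadratic factor, at a constant price.

\begin{lemma}\label{lem:sampling}
Let $\Theta\succeq0$ be a matrix with $\tr\Theta\le2$, and let $b=\Theta^{1/2}e$ with $|e|\le1$. Let $\gamma_\Theta$ be the density of $\ca N(0,I+\Theta)$, and put $\pi(w)=\gamma(w)/\gamma_\Theta(w-b)$. If $w=b+\hat w$ with $\hat w\sim\ca N(0,I+\Theta)$, then for $f\in L^2(\gamma)$,
\[
\E[\pi(w)f(w)]=\int f\,d\gamma,\qquad
\E\big[\pi(w)^2|f(w)|^2(1+\langle\Theta w,w\rangle)\big]\le C\int|f|^2d\gamma,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
It suffices to bound $(1+y^2)\pi(w)$, where $y=|\Theta^{1/2}w|$. We have $\det(I+\Theta)^{1/2}\le\exp(1)$ and $I-(I+\Theta)^{-1}\succeq\Theta/3$. Also $|\langle(I+\Theta)^{-1}w,b\rangle|\le y$ and $\langle(I+\Theta)^{-1}b,b\rangle\le1$. Hence $\pi(w)\le\exp(3/2+y-y^2/6)$.
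\end{proof}

\section{The Forward-Backward Stochastic System}\label{sec:system}

\subsection{Assumptions for the model}

To treat both Lipschitz conditions at once, fix an orthogonal decomposition $U=\bigoplus_{i\ge1}U_i$ into \emph{blocks}, some of which may be trivial, and weights $q_i\ge0$. Let $B_i$ be the restriction of $B$ to $U_i$, and put
\[
|z|_*^2=\sum_iq_i|z_i|^2,\qquad |(y,z)|_*^2=y^2+|z|_*^2 .
\]

\begin{assumptions}\label{ass}
There are $K\ge1$ and $\beta>0$ such that the following hold.
\begin{enumerate}
\item {\bf Regularity.} We have $\|B\|\le K$ and $\|S(t)\|\le e^{Kt}$. For $0<t\le1$, the operator $S(t)B$ maps into the domain of $A$, and $\|S(t)B\|_2^2\le Kt^{1/K-1}$, $\|AS(t)B\|_2\le Kt^{-K}$.
\item {\bf Tails.} We have $q_1\le K$ and $\sum_{i>n}(q_i+\|B_i\|_2^2)\le Kn^{-1/K}$ for $n\ge1$.
\item {\bf Damping.} For all $i$, $\Lambda\ge1$ and $\tau\in[e^{-\Lambda},1]$ there is an orthogonal projection $P_{i,\tau}$ of rank at most $K(\Lambda/\tau)^\beta$ with
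\[
\|(I-P_{i,\tau})S(t)B_i\|_2\le e^{-\Lambda},\qquad \tau\le t\le4 .
\]
\end{enumerate}
\end{assumptions}

\begin{definition}
For $L\ge1$, the class $\mathscr D_L$ consists of the pairs $(\phi,\psi)$ such that $\phi$ is $L$-Lipschitz, $\psi$ is Borel, $|\phi(0)|\le L$, $|\psi(t,0,0,0)|\le L$, and
\[
|\psi(t,x,y,z)-\psi(t,x',y',z')|\le L\big(|y-y'|+|z-z'|_*+(1+|y|+|z|_*)|x-x'|\big).
\]
We let $\comp(\eps)$ be the least cost of a randomized algorithm which computes $u(0,0)$ with root mean square error at most $\eps$ for all data in $\mathscr D_L$.
\end{definition}

\begin{prop}\label{prop:examples}
Assumptions \ref{ass} hold, for some $K$, in each of the following cases.
\begin{enumerate}
\item[\rm(W)] $A$ is self-adjoint with compact resolvent, and the eigenvalues of $-A$ satisfy $\mu_j\sim cj^{1/\beta}$ with $c>0$. We have $\|S(t)B\|_2^2=O(t^{\kappa-1})$ as $t\to0$, for some $\kappa>0$. There is one block, and $|z|_*=|z|$.
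\item[\rm(G)] $\|S(t)\|\le e^{ct}$ for $t\ge0$, and $\|AS(t)\|=O(t^{-\beta})$ as $t\to0$, where $\beta\ge1$. The noise is a $Q$-Wiener process in $V$, and $B\in L(V,H)$. Here $Qf_i=q_if_i$ in an orthonormal basis, with $\sum_{i>n}q_i=O(n^{-\kappa})$ for some $\kappa>0$. We take $U=Q^{1/2}V$ and $U_i=\R Q^{1/2}f_i$, so that $|z|_*=|z|_V$.
\end{enumerate}
\end{prop}

By Weyl's law, the Dirichlet Laplacian on a bounded domain of $\R^m$ has $\beta=m/2$. The condition on $B$ in (W) holds for all Hilbert--Schmidt operators, and for all bounded ones if $\beta<1$. In (G), analytic semigroups have $\beta=1$, and no compactness is assumed.

\begin{proof}
Only the damping condition needs an argument. In case (W), project onto the eigenvalues $\mu_j\le C'\Lambda/\tau$. The remainder is at most $e^{-C'\Lambda/2}\|S(t-\tau/2)B\|_2\le Ce^{-C'\Lambda/2}\tau^{-1/2}$. This is below $e^{-\Lambda}$ for large $C'$.

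In case (G), we have $\|A^nS(t)\|\le C(C(n/\tau)^\beta)^n$ for $\tau\le t\le4$. Split $[\tau,4]$ into intervals of length at most $c'\tau^\beta n^{1-\beta}$, with $c'$ small. On each of them, the Taylor polynomial of degree $n-1$ approximates $S(t)BQ^{1/2}f_i$ within $Ce^{-n}$. All the Taylor coefficients span a space of dimension at most $C(n/\tau)^\beta$. Take $n=\lceil\Lambda+C\rceil$.
\end{proof}

In the rest of this section and in Section \ref{sec:scheme}, Assumptions \ref{ass} hold, $(\phi,\psi)\in\mathscr D_L$ and $x=0$ in \eqref{eq:fwd}. We fix $p>2\max(1,\beta)$ and $a\in(0,1/2)$ with
\begin{equation}\label{eq:a}
\beta+2a(1+\beta)<p/2 .
\end{equation}
Constants depend only on $K,L,\beta,p$, and $\eps$ is small in terms of these. Put
\[
\Lambda=\log(1/\eps)\log\log(1/\eps),\qquad D(\tau)=\lceil K(2\Lambda/\tau)^\beta\rceil .
\]
Thus $e^{-c\Lambda}$ is smaller than every power of $\eps$, while $\exp(\Lambda^{1-c})=\eps^{-o(1)}$ for each $c>0$.

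\subsection{The forward process}

We replace $X$ by a nondegenerate process in finite dimension which keeps the damping property.

\begin{lemma}\label{lem:reduction}
There are a subspace $E\subset H$ of dimension $d\le\eps^{-C}$, an operator $\sA\in L(E)$, an operator $\sB\in L(U,E)$ vanishing on all but finitely many blocks, and $\delta>0$, with the following properties. Let $W'$ be an independent Brownian motion in $E$, and let
\[
d\sX_t=\sA\sX_t\,dt+\sB\,dW_t+\delta\,dW'_t,\qquad\sX_0=0 .
\]
Write $Q_t$ for the covariance of $\sX_t$, $G(t)=e^{t\sA}\sB$, and $G_i$ for the restriction of $G$ to $U_i$.
\begin{enumerate}
\item[\rm(a)] $\sup_{t\le1}\E|X_t-\sX_t|^2\le C\eps^2$.
\item[\rm(b)] $\|G(t)\|\le C$ and $\|Q_t\|\le Ct$ for $t\le2$. For some $\sigma\ge\eps^C$, all $i$ and all $t\ge\eps^3$,
\[
Q_t\succeq Q_{i,t}:=\sigma^2I+\int_0^tG_iG_i^*\,dr .
\]
\item[\rm(c)] Let $\eps^3\le\tau\le1$, let $J\subset[\tau,2]$ be an interval, and let $T\in L(E)$ with $\|T\|\le1/\sigma$. The eigenvalues of $T(\int_JG_iG_i^*dr)T^*$ other than the $D(\tau)$ largest ones sum to at most $e^{-\Lambda/2}$.
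\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_0=\eps^{2K}$, $n_1=\lceil1/t_0\rceil$ and $h=\eps^{4K^2+6}$. Let $E$ be spanned by the ranges of $P_{i,h}$, $i\le n_1$, and one nonzero vector. Let $P$ be the projection onto $E$. Define
\[
\sA=(PS(h)-I)/h,\qquad \sB_i=PS(h)B_i\,\mathbf 1_{i\le n_1},\qquad \delta=\eps/\sqrt d .
\]
Then $\|e^{t\sA}\|\le e^{2Kt}$ and $\|\sA\|\le3/h$. This gives (b) with $\sigma^2=e^{-6}h\delta^2$.

Let $t\le2$ and $i\le n_1$. Let $N$ be Poisson with mean $t/h$, and put $\vartheta=h(N+1)$. Then $G_i(t)=\E[(PS(h))^{N+1}B_i]$. By induction on $j$,
\[
\|(PS(h))^jB_i-S(jh)B_i\|_2\le Cje^{-\Lambda}\qquad(jh\le4).
\]
For every $j\ge1$, both operators have Hilbert--Schmidt norm at most $\eps^{-C}e^{Kjh}$. We also have $\E e^{2K\vartheta}\le C$, $\mathbb P(\vartheta>4)\le e^{-c/h}$ and $\mathbb P(\vartheta<t/2)\le e^{-ct/h}$. It follows that
\begin{equation}\label{eq:poisson}
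\|G_i(t)-\E[S(\vartheta)B_i]\|_2\le\eps^{-C}e^{-\Lambda},
\end{equation}
and that $\|(I-P_{i,\tau/2})G_i(t)\|_2\le e^{-\Lambda/2}$ for $\eps^3\le\tau\le t\le2$. Hence the operator $\varphi\mapsto T\int_JG_i\varphi\,dr$ on $L^2(J;U_i)$ is within Hilbert--Schmidt distance $2\sigma^{-1}e^{-\Lambda/2}$ of an operator of rank at most $D(\tau)$. The Eckart--Young theorem gives (c).

For (a), it suffices to show $\int_0^1\|G(t)-S(t)B\|_2^2dt\le C\eps^2$. The blocks $i>n_1$ contribute at most $Cn_1^{-1/K}\le C\eps^2$. For the others we use \eqref{eq:poisson}. If $t\ge t_0$, then $\E|\vartheta-t|\le C\sqrt h$ and the tail bounds above give
\[
\|\E[S(\vartheta)B]-S(t)B\|_2\le Ct_0^{-K}\sqrt h\le C\eps .
\]
If $t\le t_0$, then $\E\vartheta^{-1}\le1/t$ and Jensen's inequality give $\E\|S(\vartheta)B\|_2^2\le Ct^{1/K-1}$. So $[0,t_0]$ contributes at most $Ct_0^{1/K}=C\eps^2$.
\end{proof}

\subsection{The backward process}

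Solve \eqref{eq:bwd} with $\sX$ in place of $X$, in the filtration $(\ca F_t)$ of $(W,W')$. Call $\sY$ the solution and $\sZ$ the integrand against $W$. The integrand against $W'$ does not enter the driver. Since $X-\sX$ is Gaussian, \eqref{eq:stab}, H\"older's inequality and \eqref{eq:apriori} with $k=4$ give
\begin{equation}\label{eq:Yclose}
|Y_0-\sY_0|\le C\eps .
\end{equation}
We may now replace each $U_i$ by the range of $\sB_i^*$, so that $U$ is finite dimensional. Write $(\sY_t,\sZ_t)=v(t,\sX_t)$ and $g(t,x)=\psi(t,x,v(t,x))$. Then
\begin{equation}\label{eq:Y0}
\sY_0=\E\phi(\sX_1)+\int_0^1\E g(t,\sX_t)\,dt,\qquad \int_0^1\E g(t,\sX_t)^2dt\le C .
\end{equation}
Define the Bismut weights
\[
\alpha_\theta(\xi)=G(\theta)^*Q_\theta^{-1}\xi,\qquad \alpha^r_t=\alpha_{r-t}\big(\sX_r-e^{(r-t)\sA}\sX_t\big)\quad(t<r).
\]
Thus $\alpha_t^r$ is $\sB^*$ applied to the gradient, in the starting point, of the logarithm of the transition density.

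Let $\tau_k=2^{-k}$ and $r_k(t)=\tau_k(\lfloor t/\tau_k\rfloor+2)$. Note that $\tau_k<r_k(t)-t\le2\tau_k$. The intervals
\[
J_k(t)=[r_k(t),r_{k-1}(t))\cap[0,1),\qquad k\ge1,
\]
partition $(t,1)$ and have length at most $2\tau_k$. The interval $J_k(t)$ depends only on the dyadic interval of length $\tau_k$ which contains $t$.

For $t<r\le s$, the integrand against $W$ in the martingale representation of $g(s,\sX_s)$ is $\E[g(s,\sX_s)\alpha_t^r|\ca F_t]$. The stochastic Fubini theorem therefore gives, almost everywhere,
\begin{equation}\label{eq:fixed}
v(t,x)=v^\phi(t,x)+\sum_{k\ge1}\int_{J_k(t)}\E\big[g(s,\sX_s)\,(1,\alpha_t^{r_k(t)})\,\big|\,\sX_t=x\big]ds,
\end{equation}
where $v^\phi(t,x)=\E[\phi(\sX_1)(1,\alpha_t^1)|\sX_t=x]$.

The weights may be large, but the following conditional form of the It\^o isometry does not involve their size.

\begin{lemma}\label{lem:ito}
Let $\zeta$ be independent of $(W,W')$, let $F\in L^2(\sigma(\sX_r,\zeta))$, and let $\ca G\subset\sigma(\sX_r,\zeta)$ be a $\sigma$-algebra. Put $\ca G_t=\ca F_t\vee\ca G$ and $\bar\alpha_t=\E[\alpha_t^r|\ca G_t]$. Then
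\[
\int_0^r\E\big|\E[F(\alpha_t^r-\bar\alpha_t)\,|\,\ca G_t]\big|^2dt\le\E F^2 .
\]
\end{lemma}

\begin{proof}
Work on $[0,r']$ with $r'<r$. By the initial enlargement formula \cite{jacod}, which here is the equation of a Gaussian bridge, $W-\int\alpha_t^rdt$ is a Brownian motion for $\ca F_t\vee\sigma(\sX_r,\zeta)$. In this filtration $F$ is known at time $0$. By projection and L\'evy's theorem, $\bar W=W-\int\bar\alpha_tdt$ is a $(\ca G_t)$-Brownian motion. For a bounded $(\ca G_t)$-predictable process $\varphi$ we obtain
\[
\E\Big[F\int\langle\varphi_t,\alpha_t^r-\bar\alpha_t\rangle dt\Big]=\E\Big[F\int\langle\varphi_t,d\bar W_t\rangle\Big]\le(\E F^2)^{1/2}\Big(\E\int|\varphi_t|^2dt\Big)^{1/2}.
\]
Conclude by duality, and let $r'\uparrow r$.
\end{proof}

\subsection{Bounds on the weights}

Let $\xi\sim\ca N(0,Q_\theta)$. The $i$-th block of $\alpha_\theta(\xi)$ has second moment $\ca I_i(\theta)=\tr(G_i(\theta)^*Q_\theta^{-1}G_i(\theta))$. Put $\ca I=\sum_iq_i\ca I_i$ and $F_i(t)=\log\det Q_{i,t}$.

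\begin{lemma}\label{lem:weight}
For $\eps^3\le\tau\le1$ and all $i$,
\[
\int_\tau^{2\tau}\ca I_i(\theta)\,d\theta\le F_i(2\tau)-F_i(\tau)\le C\Lambda D(\tau).
\]
In particular $\int_\tau^{2\tau}\ca I(\theta)\,d\theta\le C\Lambda D(\tau)$.
\end{lemma}

\begin{proof}
The first inequality follows from Lemma \ref{lem:reduction}(b) and \eqref{eq:jacobi}. The middle term is at most $\log\det(I+\sigma^{-2}\int_\tau^{2\tau}G_iG_i^*dr)$. Each of the $D(\tau)$ largest eigenvalues contributes at most $C\Lambda$ to it. By Lemma \ref{lem:reduction}(c), the others contribute at most $1$ in total. Finally, $\sum_iq_i\le2K$.
\end{proof}

Call a scale $\tau$ \emph{intermediate} if $\Lambda^{-1/a}\le\tau\le\Lambda^{a-1}$. At such a scale, a noisy observation of the later state sees only a part of the weight. For this part, $\Lambda$ is replaced by $\Lambda^a$ in the bound.

\begin{lemma}\label{lem:mask}
Let $\tau$ be intermediate. There are a delay $\eta\in(0,2\Lambda^{1-a}\tau]$, a Euclidean space $E'$, a positive definite matrix $M$ on $E'$, and $R\in L(E',E)$, such that
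\[
RR^*\preceq Q_\eta,\qquad\tr M\le\tau^2\Lambda^{-2},
\]
and the following holds. If $\omega$ is standard normal in $E'$ and independent of $\xi\sim\ca N(0,Q_\theta)$, and $\Upsilon=e^{\eta\sA}\xi+RM\omega$, then
\[
\int_\tau^{2\tau}\E\big|\E[\alpha_\theta(\xi)\,|\,\Upsilon]\big|_*^2\,d\theta\le C\Lambda^a(\Lambda^a/\tau)^\beta .
\]
\end{lemma}

\begin{proof}
Let $\eta_0=\Lambda^{1-a}\tau\le1$ and $D=D(\eta_0)\le C(\Lambda^a/\tau)^\beta$. The interval $[\eta_0,2\eta_0]$ contains at least $\Lambda^{1-a}/4$ disjoint intervals of length $2\tau$. By Lemma \ref{lem:weight}, one of them, say $[\eta,\eta+2\tau]$, satisfies
\begin{equation}\label{eq:pigeon}
\sum_iq_i\big(F_i(\eta+2\tau)-F_i(\eta)\big)\le C\Lambda^aD .
\end{equation}
Since $D(\tau)\le\Lambda^C$, we can choose $i_0\le\Lambda^C$ with $\Lambda D(\tau)\sum_{i>i_0}q_i\le1$. By Jensen's inequality and Lemma \ref{lem:weight}, the blocks $i>i_0$ contribute at most $C$ to the integral.

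For $i\le i_0$ put
\[
R_i=Q_{i,\eta}^{1/2},\qquad\Sigma_i=R_i^{-1}\Big(\int_\eta^{\eta+2\tau}G_iG_i^*dr\Big)R_i^{-1},\qquad M_i=\kappa\Pi_i+\frac\kappa d(I-\Pi_i),
\]
where $\Pi_i$ projects onto $\min(D,d)$ leading eigenvectors of $\Sigma_i$. Take $E'=E^{i_0}$, $R\omega=i_0^{-1/2}\sum_iR_i\omega_i$ and $M=i_0^{1/2}\bigoplus_iM_i$. Then $RR^*\preceq Q_\eta$. The bound on $\tr M\le i_0^{3/2}\kappa(D+1)$ holds with $\kappa=\Lambda^{-C}$.

The covariance $\Xi$ of $\Upsilon$ satisfies $\Xi\succeq R_iM_i^2R_i+\int_\eta^{\eta+\theta}G_iG_i^*dr$. Gaussian regression gives $\E[\alpha_\theta(\xi)|\Upsilon]=G(\eta+\theta)^*\Xi^{-1}\Upsilon$. By \eqref{eq:jacobi}, block $i$ thus contributes at most $q_i$ times
\[
\log\det(I+M_i^{-2}\Sigma_i)\le\log\det(I+\Sigma_i)+2D\log(1/\kappa)+d^2\kappa^{-2}e^{-\Lambda/2}.
\]
Here we used Lemma \ref{lem:reduction}(c) for the small eigenvalues. The first term on the right equals $F_i(\eta+2\tau)-F_i(\eta)$, and the other two are at most $CD\log\Lambda$. Now apply \eqref{eq:pigeon}.
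\end{proof}

\section{Recombining Numerical Scheme}\label{sec:scheme}

\subsection{Masks and controls}

Call $k$ intermediate if $\tau_k$ is, and let $\eta_k,E_k',M_k,R_k$ be given by Lemma \ref{lem:mask}. For each such $k$ and each $r\in\tau_k\mathbb Z\cap(0,1)$ we introduce a variable $\zeta_{k,r}\in E'_k$, called a \emph{mask}. Let $\zeta$ be the vector of all masks. A mask is \emph{good} if $|M_k^{1/2}\zeta_{k,r}|\le\tau_k$.

For a control $c=(c^1,c^2)\in L^2(\R_+;U\oplus E)$ put
\[
\ca L_{t,s}c=\int_t^se^{(s-r)\sA}(\sB c^1_r+\delta c^2_r)\,dr,\qquad\text{so that}\quad\ca L_{t,s}\ca L_{t,s}^*=Q_{s-t}.
\]
The operator $\ca C_{k,r}=\ca L_{r,r+\eta_k}^*Q_{\eta_k}^{-1}R_k$ has norm at most $1$. It produces controls supported in $[r,r+\eta_k]$, and $\ca L_{r,r+\eta_k}\ca C_{k,r}=R_k$. Define
\[
c(\zeta)=\sum_{(k,r):\ \zeta_{k,r}\text{ good}}\ca C_{k,r}M_k\zeta_{k,r}.
\]
Let $\ca H$ be the row operator with entries $\ca C_{k,r}M_k^{1/2}$. Since $\sum_{k,r}\tau_k^2\le1$,
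\begin{equation}\label{eq:ellipsoid}
\|\ca H\|_2\le1,\qquad\text{and for every $\zeta$,}\quad c(\zeta)=\ca He\ \text{ with }|e|\le1 .
\end{equation}

A \emph{field} is a possibly random measurable function $f(t,x,\zeta)$ with values in $\R$ or $\R\times U$. With $\lambda=\Lambda^{1-a/2}$, we set
\[
\|f\|_\lambda^2=\E\int_0^1e^{\lambda(t-1)}|f(t,\sX_t,\zeta)|_*^2\,dt .
\]
Here $\zeta$ is standard normal, $f,\sX,\zeta$ are independent, and $|\cdot|_*$ is the absolute value on $\R$. For a real field define
\[
\ca K_kf(t,x,\zeta)=\int_{J_k(t)}\E\big[f(s,\sX_s,\zeta')(1,\alpha_t^r)\,\big|\,\sX_t=x\big]ds,\qquad r=r_k(t).
\]
If $k$ is intermediate, $\zeta'$ is obtained from $\zeta$ by replacing $\zeta_{k,r}$ with a fresh standard normal $\omega$. Otherwise $\zeta'=\zeta$. Since $g$ does not depend on $\zeta$, equation \eqref{eq:fixed} reads $v=v^\phi+\sum_k\ca K_kg$.

\subsection{One step of the scheme}

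We construct an unbiased estimator $\widehat{\ca K}_k$ of $\ca K_k$. Fix $t$, and write $r=r_k(t)$, $\theta=r-t$, $J=J_k(t)$. If $J$ is empty, the estimator is $0$.

Suppose that $k$ is intermediate. For $w=(w',w'')\in E\oplus E_k'$ define the linear maps
\[
\xi(w)=Q_\theta^{1/2}w',\quad\omega(w)=w'',\quad\Gamma w=\alpha_\theta(\xi(w)),\quad\Upsilon(w)=e^{\eta_k\sA}\xi(w)+R_kM_k\omega(w).
\]
Let $V_2=\ker\Upsilon$, $V_1=V_2^\perp$ and $m_k=\lceil\Lambda D(\tau_k)\rceil$. If $k$ is not intermediate, there is no component $w''$, and we take $V_1=E$, $V_2=\{0\}$, $m_k=1$. In both cases let $V_3=E$, and put $\ca J_i=\int_{V_i}|\Gamma w|_*^2d\gamma$ for $i=1,2$.

Draw $s$ uniformly from $J$. For $i=1,2$, let $T_ic$ be the projection of $(Q_\theta^{-1/2}\ca L_{t,r}c,0)$ onto $V_i$. Let $T_3=Q_{s-r}^{-1/2}\ca L_{r,s}$. These three maps have norm at most $1$. Define matrices $\Theta_i$ on $V_i$ by
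\[
\langle\Theta_iw,w\rangle=|\ca H^*T_i^*w|^2+|\Gamma w|_*^2/\ca J_i,
\]
where the last term is omitted if $i=3$ or $\ca J_i=0$. By \eqref{eq:ellipsoid}, Lemma \ref{lem:sampling} applies to $\Theta_i$ and to the shift $T_ic(\zeta)$, for every $\zeta$.

Given $s$, draw independently $\hat w_1$, $\hat w_2^1,\dots,\hat w_2^{m_k}$ and $\hat w_3$ from the respective laws $\ca N(0,I+\Theta_i)$. \emph{These draws do not depend on $(x,\zeta)$.} We generate them measurably in $t$ from one uniform variable and one standard normal vector. First put
\[
f_1(x,\zeta)=|J|\,\pi_3\,f\big(s,e^{(s-r)\sA}x+Q_{s-r}^{1/2}w_3,\zeta\big),\qquad w_3=T_3c(\zeta)+\hat w_3 .
\]
Then let $w_1=T_1c(\zeta)+\hat w_1$, $w_2^j=T_2c(\zeta)+\hat w_2^j$ and $w^j=w_1+w_2^j$, and put
\begin{equation}\label{eq:Khat}
\widehat{\ca K}_kf(t,x,\zeta)=\frac{\pi_1}{m_k}\sum_{j=1}^{m_k}\pi_2^j\;f_1\big(e^{\theta\sA}x+\xi(w^j),\zeta^j\big)\,(1,\Gamma w^j).
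\end{equation}
Here $\pi_1,\pi_2^j,\pi_3$ are the likelihood ratios of Lemma \ref{lem:sampling} at $w_1,w_2^j,w_3$. For intermediate $k$, the vector $\zeta^j$ is $\zeta$ with $\zeta_{k,r}$ replaced by $\omega^j=\omega(w^j)$. Otherwise $\zeta^j=\zeta$.

Let $\hat\xi^j=\xi(\hat w_1+\hat w_2^j)$. Then $\xi(w^j)=\ca L_{t,r}c(\zeta)+\hat\xi^j$. For intermediate $k$ we also have $\omega^j=\omega(\hat w_1+\hat w_2^j)$, and
\begin{equation}\label{eq:merge}
e^{\eta_k\sA}\hat\xi^j+R_kM_k\omega^j=\Upsilon(\hat w_1)\quad\text{does not depend on }j .
\end{equation}
This identity will make the branches recombine. Set
\[
N_k=\begin{cases}\Lambda^a(\Lambda^a/\tau_k)^\beta,&k\text{ intermediate},\\ \Lambda(\Lambda/\tau_k)^\beta,&\text{otherwise}.\end{cases}
\]

\begin{prop}\label{prop:step}
Let $\varrho_k=C\tau_k^{1/2}e^{-\lambda\tau_k/2}$ with $C$ large enough. For deterministic $f$ and all $k$, we have $\|\ca K_kf\|_\lambda\le\varrho_k\|f\|_\lambda$. If $\tau_k\ge\eps^3$ and $f$ is a field of finite norm, independent of the draws above, then
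\[
\E\,\widehat{\ca K}_kf=\ca K_k\E f,\qquad\|\widehat{\ca K}_kf\|_\lambda^2\le N_k\varrho_k^2\|f\|_\lambda^2 .
\]
\end{prop}

\begin{proof}
By conditioning, we may assume that $f$ is deterministic. Unbiasedness follows from Lemma \ref{lem:sampling}. Fix a dyadic interval $I$ of length $\tau_k$. For $t\in I$, both $r$ and $J$ are fixed, and $\theta$ runs through $(\tau_k,2\tau_k]$. Put
\[
\ca E_I=\tau_k\int_J\E f(s,\sX_s,\zeta)^2ds .
\]
We show that the mean squares of $\ca K_kf$ and $\widehat{\ca K}_kf$ at $(t,\sX_t,\zeta)$, integrated over $I$, are at most $C\ca E_I$ and $CN_k\ca E_I$. This suffices, because $s-t>\tau_k$ and each $s$ lies in at most two of the intervals $J$.

For $\ca K_k$, let $F=\int_J\E[f(s,\sX_s,\zeta')|\sX_r,\zeta']ds$, so that $\E F^2\le2\ca E_I$. The first component is bounded by Jensen's inequality. For the second, apply Lemma \ref{lem:ito} to $\zeta'$, with $\ca G$ generated by the masks that are not refreshed. Then $\bar\alpha=0$.

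For $\widehat{\ca K}_k$, first fix $s$ and $\hat w_3$. Then $f_1$ is one function for all $t\in I$. Put $F=f_1(\sX_r,\zeta')$. Write $f_1[w]$ for the value of $f_1$ in \eqref{eq:Khat} when $w^j=w$. Given $w_1$, the summands in \eqref{eq:Khat} are independent and identically distributed. By Lemma \ref{lem:sampling}, the second moment of their average is at most
\[
C\Big(1+|\Gamma w_1|_*^2+\frac{\ca J_2}{m_k}\Big)\int_{V_2}f_1[w_1+w_2]^2d\gamma(w_2)+2\Big|\int_{V_2}f_1[w_1+w_2]\,\Gamma w_2\,d\gamma(w_2)\Big|_*^2 .
\]
Multiply by $\pi_1^2$, apply Lemma \ref{lem:sampling} to $w_1$, and average over $(\sX_t,\zeta)$. The result is at most
\begin{equation}\label{eq:twoterms}
C\Big(1+\ca J_1+\frac{\ca J_2}{m_k}\Big)\E F^2+C\,\E\big|\E[F(\alpha_t^r-\bar\alpha_t)|\ca G_t]\big|^2 .
\end{equation}
The last term occurs only for intermediate $k$. In it, $\ca G$ is generated by the masks that are not refreshed and by $e^{\eta_k\sA}\sX_r+R_kM_k\omega$. Indeed, given $\ca F_t$, knowing this last vector is the same as knowing $\Upsilon$, that is, $w_1$. So $\bar\alpha_t=\Gamma w_1$ and $\alpha_t^r-\bar\alpha_t=\Gamma w_2$.

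Neither $F$ nor $\ca G$ depends on $t\in I$. By Lemma \ref{lem:ito}, the last term of \eqref{eq:twoterms} has integral at most $C\E F^2$. The first term has integral at most $CN_k\E F^2$, by Lemmas \ref{lem:weight} and \ref{lem:mask} and the choice of $m_k$. Finally, by Lemma \ref{lem:sampling}, the average of $\E F^2$ over $s$ and $\hat w_3$ is at most $C\ca E_I$.
\end{proof}

\begin{lemma}\label{lem:terminal}
If $n\ge1$ and $4^{-n}\ge\eps^3$, there is a random field $v_n^\phi(t,x)$ with $\|v_n^\phi-v^\phi\|_\lambda\le C2^{-n}$. Each of its values is a linear combination of at most $4\Lambda^{2+\beta}2^{pn}$ values of $\phi$.
\end{lemma}

\begin{proof}
Let $\theta=1-t$, $\xi\sim\ca N(0,Q_\theta)$ and $\phi_\pm=\phi(e^{\theta\sA}x\pm\xi)$. We average $\lceil\Lambda^{2+\beta}2^{pn}\rceil$ independent copies of
\[
\Big(\phi_+,\ \tfrac12(\phi_+-\phi_-)\,\alpha_\theta(\xi)\,\mathbf 1_{\theta\ge4^{-n}}\Big).
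\]
The second component of $v^\phi$ equals $G(\theta)^*\E\nabla\phi(e^{\theta\sA}x+\xi)$, which is bounded. So the indicator causes a bias of norm at most $C2^{-n}$. By Gaussian concentration and $\|Q_\theta\|\le C\theta$, we have $\|\phi_\pm-\E\phi_\pm\|_{L^4}\le C\sqrt\theta$. The variance of one copy is therefore at most $C+C\theta\ca I(\theta)\mathbf 1_{\theta\ge4^{-n}}$. Summing Lemma \ref{lem:weight} over dyadic scales, its integral is at most $C\Lambda^{2+\beta}\max(1,4^{n(\beta-1)})$. The claim follows from $p>2\max(1,\beta)$.
\end{proof}

\subsection{The numerical scheme}

The choice of parameters rests on the fact that
\begin{equation}\label{eq:sum}
\sum_{k\ge1}N_k(k^2\varrho_k)^p\longrightarrow0\qquad(\eps\to0).
\end{equation}
Indeed, the scales $\tau_k>\Lambda^{a-1}$ have $\lambda\tau_k>\Lambda^{a/2}$, and they contribute at most $\Lambda^C\exp(-\Lambda^{a/2})$. For intermediate scales $\Lambda\le\tau_k^{-2}$, and for smaller ones $\Lambda\le\tau_k^{-a}$. In both cases $N_k\le\tau_k^{-\beta-2a(1+\beta)}$. By \eqref{eq:a}, these terms are bounded by the tail of a fixed convergent series.

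Put $c_0=1/(28L)$ and
\[
\ell_k=\Big\lfloor\log_2\frac{c_0}{k^2\varrho_k}\Big\rfloor,\qquad n_*=\big\lceil\log_2(e^{\lambda/2}/\eps)\big\rceil .
\]
By \eqref{eq:sum}, every $\ell_k$ is at least $1$. Also $2^{n_*}=\eps^{-1-o(1)}$. Hence $4^{-n_*}\ge\eps^3$, and $\ell_k<n_*$ implies $\tau_k\ge\eps^3$.

Let $\operatorname{Av}_N[\,\cdot\,]$ denote the average of $N$ independent copies. Define random fields by $g_0=0$ and, for $1\le n\le n_*$,
\begin{equation}\label{eq:MLP}
g_n=\psi\Big(t,x,\ v_n^\phi+\sum_{k\ge1}\ \sum_{j=0}^{n-\ell_k-1}\operatorname{Av}_{\lceil N_k\rceil4^j(j+1)^2}\big[\widehat{\ca K}_k(g_{n-\ell_k-j}-g_{n-\ell_k-j-1})\big]\Big).
\end{equation}
All random objects on the right side are independent. The estimator of $u(0,0)$ is
\begin{equation}\label{eq:output}
\hat u=\operatorname{Av}_{4^{n_*}}[\phi(\sX_1)]+\sum_{l=1}^{n_*}\operatorname{Av}_{n_*4^{n_*-l}}\big[(g_l-g_{l-1})(t,\sX_t,\zeta)\big],
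\end{equation}
where each copy has its own uniform time $t$, state $\sX_t$ and standard normal $\zeta$.

The copies of the fields $g_l$, $l\ge1$, that occur recursively in \eqref{eq:output} are the \emph{vertices} of a forest. Each vertex is called at one time only, but possibly at many arguments $(x,\zeta)$. A mask $\zeta_{k,r}$ is \emph{alive} at time $t$ if $r+\eta_k>t$. By induction on $l$, the value $g_l(t,x,\zeta)$ depends only on $x$ and on the masks alive at $t$, since the other controls vanish after $t$.

\medskip

\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item Draw all the times and Gaussian vectors of the forest. This uses no evaluation of the data.
\item If one of the new masks $\omega^j$ is not good, return $0$.
\item Otherwise return $\hat u$. Compute each vertex only once for each distinct value of $x$ and of the masks that are alive.
\end{enumerate}

\section{A Family of Hard Data}\label{sec:hard}

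The notation of this section is independent of Section \ref{sec:scheme}.

\begin{prop}\label{prop:lower}
Let $A$ be as in {\rm(W)}, let $U$ be infinite dimensional, and let $|z|_*=|z|$. There is a Hilbert--Schmidt operator $B$ such that
\[
\liminf_{\eps\to0}\frac{\log\comp(\eps)}{\log(1/\eps)}\ge2\beta .
\]
\end{prop}

We build data with $n$ nested levels. Each level multiplies the size of the solution by about $\tau^{1/2}$, and the necessary number of evaluations by about $\tau^{-\beta}$.

\begin{proof}
{\bf Step 1: the noise.} For $k\ge k_0$, the band $[4^k,2\cdot4^k)$ contains at least $c4^{k\beta}$ eigenvalues of $-A$. Put $N_k=\lfloor c'4^{k\beta}\rfloor$ with $c'$ small. We can then choose orthonormal eigenvectors $e_{k,i,l}$, for $k\ge k_0$, $1\le i\le N_k$ and $l\ge0$, with eigenvalues $\mu_{k,i,l}$ in band $k+l$. Index an orthonormal basis of $U$ as $(f_{k,i})$, and set
\[
Bf_{k,i}=4^{-k\beta}\sum_{l\ge0}2^{-l}e_{k,i,l}.
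\]
This operator is Hilbert--Schmidt and has infinite rank.

\medskip

{\bf Step 2: reading past noise from the state.} Fix $n\ge2$ and $\ell=\lceil2n^2(9\beta+5+n)\rceil$. Constants may now depend on $n$ and $A$. For a large integer $h$, and $1\le j\le n$, put
\[
\vartheta=2^{-h},\qquad\tau=4^{-n^2h},\qquad k_j=(n^2+j)h,\qquad\tau_j=4^{-k_j}\ge\tau^{1+1/n}.
\]
The windows $I_j=\{t:\vartheta\tau_j<1-t\le\tau_j/\vartheta\}$ are consecutive. Each contains its core $I_j^\circ=\{t:\tau_j\le1-t\le2\tau_j\}$. Let $N\asymp\tau^{-\beta}$ be the largest odd number not exceeding $N_{n^2h}$.

Fix $j$ and $i\le N$. The numbers $\nu_l=\tau_j\mu_{k_j,i,l}$, $0\le l\le\ell$, lie in $[1,2\cdot4^\ell]$ and are at least $2$ apart. By the mean value theorem for divided differences,
\[
P(y):=(-1)^\ell\sum_{l=0}^\ell\frac{e^{-\nu_ly}}{\prod_{l'\ne l}(\nu_l-\nu_{l'})}=\frac{y^\ell}{\ell!}e^{-\nu(y)y},\qquad 1\le\nu(y)\le2\cdot4^\ell .
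\]
Let $p_{j,i}(t)$ be the positive multiple of $P((1-t)/\tau_j)$ with $\int_{I_j}p_{j,i}^2dt=1$. For some $c_1\in(0,1)$,
\begin{equation}\label{eq:profile}
p_{j,i}\le C\tau_j^{-1/2},\qquad p_{j,i}\ge6c_1\tau_j^{-1/2}\ \text{ on }I_j^\circ,\qquad\int_{[0,1]\setminus I_j}p_{j,i}^2\,dt\le C\vartheta^{2\ell}.
\end{equation}
A linear combination $a_{j,i}$ of $e_{k_j,i,0},\dots,e_{k_j,i,\ell}$ satisfies $B^*S(1-t)a_{j,i}=p_{j,i}(t)f_{k_j,i}$, and $|a_{j,i}|\le C\tau_j^{-\beta-1/2}\le C\tau^{-2\beta-1}$. With $W^{j,i}=\langle W,f_{k_j,i}\rangle$, define
\[
\xi_{j,i}(t,x)=\langle S(1-t)x,a_{j,i}\rangle,\qquad M_{j,i}(t)=\int_0^t\mathbf 1_{I_j}\,p_{j,i}\,dW^{j,i}.
\]
Then $\xi_{j,i}(t,X_t)=\int_0^tp_{j,i}\,dW^{j,i}$, so that
\begin{equation}\label{eq:readout}
\E|\xi_{j,i}(t,X_t)-M_{j,i}(t)|^2\le C\vartheta^{2\ell}.
\end{equation}
The vector $M_j\in\R^N$ moves only during $I_j$, and its final value is standard normal.

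\medskip

{\bf Step 3: the data.} Consider the tree of words $w$ of length at most $n$ over the alphabet $\{\pm1\}^N$. Give each word of length less than $n$ a \emph{secret} $s_w\in\{\pm1\}^N$. Give the root a bit $b_\emptyset\in\{\pm1\}$, and give the child $w\sigma$ of $w$ the bit $b_{w\sigma}=\sgn\langle s_w,\sigma\rangle$.

For $y\in\R^N$ let $\chi(y)=\min(1,N^2\min_i|y_i|)$. For $\xi=(\xi_1,\dots,\xi_n)\in(\R^N)^n$ let $\chi_j(\xi)=\chi(\xi_1)\cdots\chi(\xi_j)$, with $\chi_0=1$. Let $w_j(\xi)$ be the word $(\sgn\xi_1,\dots,\sgn\xi_j)$, where $\sgn0=1$. Finally, put
\[
\mathfrak h_s(y)=\tfrac12\big(N^{-1/2}|\langle s,y\rangle|-c_1|y|\big)_+,\qquad z^{(j)}=(\langle z,f_{k_j,i}\rangle)_{i\le N}.
\]
We define
\begin{align*}
\phi(x)&=\tau^{6\beta+4}\chi_n(\xi)\,b_{w_n(\xi)}, &&\xi=\xi(1,x),\\
\psi(t,x,y,z)&=b_w\min\big\{\tau^{4\beta+2}\chi_{j-1}(\xi),\ \mathfrak h_{s_w}(z^{(j)})\big\}, &&t\in I_j^\circ,\ \xi=\xi(t,x),\ w=w_{j-1}(\xi),
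\end{align*}
and $\psi=0$ outside the cores. Both functions vanish where the relevant word changes. So, for the maximum norm, they are Lipschitz in $\xi$ with constant $nN^2\tau^{4\beta+2}$. Their Lipschitz constants in $x$ are thus at most $C\tau$. Also $\psi$ is $1$-Lipschitz in $z$. Hence $(\phi,\psi)\in\mathscr D_1$ for large $h$.

\medskip

{\bf Step 4: one window.} On $I_j$, consider the backward equation driven by $(W^{j,i})_{i\le N}$, with driver $b\,\mathbf 1_{I_j^\circ}(t)\mathfrak h_s(z)$ and terminal value
\[
\Phi=\chi(M_j(1))\,\sgn\langle s,\sgn M_j(1)\rangle .
\]
Changes of sign of the Brownian coordinates show that its initial value does not depend on $s$. Since $\Phi$ is odd and $\mathfrak h_s$ is even, this value has the form $b\,\gamma_j$ for $b=\pm1$. We claim that
\begin{equation}\label{eq:gamma}
c\sqrt{\tau_j}\le\gamma_j\le1 .
\end{equation}

Take $b=1$ and $s=(1,\dots,1)$. Let $Z^0$ be the martingale integrand of $\Phi$. Then $Z-Z^0$ is the integrand of $\int_{I_j^\circ}\mathfrak h_s(Z_t)dt$. In the norm of $L^2(dt\otimes\mathbb P)$ we have $\|Z^0\|\le1$ and $\|Z-Z^0\|\le\sqrt{\tau_j}\|Z\|$. Hence $\|Z\|\le2$ and $\|Z-Z^0\|\le2\sqrt{\tau_j}$. Since $\gamma_j=\E\int_{I_j^\circ}\mathfrak h_s(Z_t)dt$, the upper bound follows.

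For the lower bound, let $\sigma_i=\sgn M_{j,i}(1)$. The cutoff $\chi$ differs from $1$ with probability at most $1/N$. So for large $N$,
\[
\E\Big[\Phi\,N^{-1/2}\sum_iM_{j,i}(1)\Big]\ge\sqrt{2/\pi}\;N^{-1/2}\,\E\Big|\sum_i\sigma_i\Big|-N^{-1/2}\ge\frac13 .
\]
By symmetry, $\E Z_t^{0,i}=p_{j,i}(t)\E[\Phi M_{j,i}(1)]\ge p_{j,i}(t)/(3\sqrt N)$. With \eqref{eq:profile} we get
\[
\gamma_j\ge\E\int_{I_j^\circ}\mathfrak h_s(Z^0_t)\,dt-2\tau_j\ge\tfrac12(2c_1-c_1)\sqrt{\tau_j}-2\tau_j ,
\]
which proves \eqref{eq:gamma}. Note also that $|Z_t|\le C\tau_j^{-1/2}N^2\le C\tau^{-2\beta-1}$, by \eqref{eq:Zbound}.

\medskip

{\bf Step 5: the value of the solution.} Replace $\xi(t,X_t)$ by $M(t)$ in \eqref{eq:bwd}. We claim that the solution at the right end of $I_j$ is
\[
\tau^{6\beta+4}\gamma_n\cdots\gamma_{j+1}\;\chi_j(M(1))\,b_{w_j(M(1))}.
\]
This is clear for $j=n$. On $I_j$, the word $w=w_{j-1}(M)$ and the factor $\chi_{j-1}(M)$ are frozen. Take the solution of Step 4 with $s=s_w$ and $b=b_w$, and multiply it by $\tau^{6\beta+4}\gamma_n\cdots\gamma_{j+1}\chi_{j-1}(M)$. Its integrand is then at most $C\tau^{4\beta+3}\chi_{j-1}(M)$. So the minimum in $\psi$ is attained by $\mathfrak h_{s_w}$, which is positively homogeneous. This process therefore solves the equation on $I_j$, and the claim follows by backward induction.

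At time $0$ the value is $b_\emptyset\tau^{6\beta+4}\gamma_1\cdots\gamma_n$. Its modulus is at least $c\tau^{6\beta+4+(n+1)/2}$. By \eqref{eq:stab} and \eqref{eq:readout}, it differs from $u(0,0)$ by at most $CN^3\vartheta^\ell\le C\tau^{6\beta+5+n}$. Hence, for large $h$,
\begin{equation}\label{eq:gap}
b_\emptyset\,u(0,0)\ge2\eps_h,\qquad\eps_h:=\tau^{6\beta+5+n/2}.
\end{equation}

\medskip

{\bf Step 6: counting evaluations.} Choose the secrets and $b_\emptyset$ independently and uniformly. Put $\varpi=1/(100N^n)$ and $r=\lfloor c_1^2N/(4\log(1/\varpi))\rfloor$. Consider an algorithm of cost less than $r^n\le N^n$, and fix its internal randomness.

We answer its evaluations with more information than it asks for. An evaluation of $\phi$ addresses a leaf $w$. We reveal $b_w$ and call $w$ \emph{open}. An evaluation of $\psi$ in a core addresses an inner word $w$. If $\mathfrak h_{s_w}(z^{(j)})=0$, we report a failure. Otherwise we report a success, reveal $b_w$ and $s_w$, and call $w$ open. Open words need not be addressed again. Each piece of information constrains one secret, or $b_\emptyset$. So, given the answers so far, the secrets are independent, and $s_w$ is uniform on some set $\ca S_w$.

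Each evaluation yields at most two binary answers, namely the report and the bit. Call such an answer \emph{rare} if its conditional probability is below $\varpi$. With probability at least $49/50$, no rare answer occurs. Assume this.

We claim that an inner word $w$ stays closed while fewer than $r$ of its children are open. As long as $\ca S_w$ has density at least $\frac12\varpi^r\ge\frac12e^{-c_1^2N/4}$ in the cube, Hoeffding's inequality bounds the probability of a success at $w$ by $4e^{-c_1^2N/4}<\varpi$. So a success would be rare, and a failure multiplies the density by at least $1-\varpi$. The bit of a child multiplies it by at least $\varpi$. Since $(1-\varpi)^{N^n}\ge1/2$, the density bound persists, and the claim follows.

To open the root one must therefore open $r^n$ leaves, which is impossible. When the root is closed, $b_\emptyset$ is uniform given the answers. By \eqref{eq:gap}, the error is at least $2\eps_h$ with probability at least $0.49$. Averaging, some data have mean square error greater than $\eps_h^2$. Thus $\comp(\eps_h)\ge r^n\ge\tau^{-\beta(n-1)}$ for large $h$. The ratio $\eps_{h+1}/\eps_h$ is constant and $\comp$ is monotone. So the lower limit in the statement is at least $\beta(n-1)/(6\beta+5+n/2)$. As $B$ does not depend on $n$, we may let $n\to\infty$.
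\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{MT1}
Let Assumptions \ref{ass} hold, and let $L\ge1$ and $p>2\max(1,\beta)$. There is $C=C(K,L,\beta,p)$ such that, for every $\eps\in(0,1)$, a randomized algorithm of cost at most $C\eps^{-p}$ returns $\hat u(x)$ with
\[
\big(\E|\hat u(x)-u(0,x)|^2\big)^{1/2}\le\eps(1+|x|)
\]
for all $(\phi,\psi)\in\mathscr D_L$ and all $x\in H$.
\end{theorem}

\begin{proof}
We analyze Algorithm 1, first for $x=0$ and small $\eps$.

\medskip

{\bf Step 1: the error.} By \eqref{eq:Y0} and Lemma \ref{lem:terminal}, we can choose a constant $C_0\ge\|g\|_\lambda$ such that $2L\|v_n^\phi-v^\phi\|_\lambda\le\frac12C_02^{-n}$ for $1\le n\le n_*$. We prove by induction that
\begin{equation}\label{eq:induction}
\|g_n-g\|_\lambda\le C_02^{-n},\qquad0\le n\le n_* .
\end{equation}
The case $n=0$ is clear. The mean of the double sum in \eqref{eq:MLP} telescopes to $\sum_k\ca K_k\E g_{(n-\ell_k)_+}$. By Proposition \ref{prop:step}, it differs from $\sum_k\ca K_kg$ by at most
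\[
\sum_k\varrho_kC_02^{\ell_k-n}\le c_0C_02^{-n}\sum_kk^{-2}\le2c_0C_02^{-n}.
\]
For $1\le l<n$ we have $\|g_l-g_{l-1}\|_\lambda\le3C_02^{-l}$. By independence and Proposition \ref{prop:step}, the variance of the double sum is at most
\[
\sum_{k,j}\frac{9C_0^2\varrho_k^24^{\ell_k+j-n}}{4^j(j+1)^2}\le9c_0^2C_0^24^{-n}\sum_{k,j}\frac1{k^4(j+1)^2}\le(5c_0C_02^{-n})^2 .
\]
The function $\psi$ is $2L$-Lipschitz in $(y,z)$ for $|\cdot|_*$, and $2L\cdot7c_0=1/2$. This proves \eqref{eq:induction}.

Removing the exponential weight from the norm costs a factor $e^{\lambda/2}$. By \eqref{eq:Y0}, the bias and the standard deviation of $\hat u$, as an estimator of $\sY_0$, are at most $Ce^{\lambda/2}2^{-n_*}\le C\eps$. With \eqref{eq:Yclose}, we get $\E|\hat u-u(0,0)|^2\le C\eps^2$.

\medskip

{\bf Step 2: the size of the forest.} Let $\ca W_n$ be the number of vertices in the tree of $g_n$, plus the number of values of $\phi$ in the terminal estimators of these vertices. We claim that $\ca W_n\le10\Lambda^{2+\beta}2^{pn}$. If this holds below $n$, then \eqref{eq:MLP} gives
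\[
\ca W_n\le5\Lambda^{2+\beta}2^{pn}+20\Lambda^{2+\beta}2^{pn}\sum_k\lceil N_k\rceil2^{-p\ell_k}\sum_{j\ge0}(j+1)^22^{(2-p)j}.
\]
The sum over $j$ converges because $p>2$. The sum over $k$ tends to $0$ by \eqref{eq:sum}. This proves the claim. The whole forest of \eqref{eq:output} thus has size at most $Cn_*\Lambda^{2+\beta}2^{pn_*}=\eps^{-p-o(1)}$.

\medskip

{\bf Step 3: recombination.} Suppose that all new masks are good. We show that each vertex is computed $\eps^{-o(1)}$ times.

Follow the path from a root, with argument $(t_0,x_0,\zeta_0)$, to the given vertex. The path has scales $k_1,\dots,k_n$ and times
\[
t_0<r_1\le t_1<r_2\le\dots<r_n\le t_n,\qquad r_i=r_{k_i}(t_{i-1}).
\]
A call of the vertex is specified by the indices $j_i\le m_{k_i}$ chosen in \eqref{eq:Khat} along the path. The times and the draws $\hat w$ do not depend on these indices. The final mask vector $\zeta_n$ is $\zeta_0$ with the entry $(k_i,r_i)$ replaced by $\omega_i^{j_i}$, for each intermediate $k_i$. The $i$-th replacement changes the control only after time $r_i$. Consequently, the spatial argument of the call is
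\[
x_n=e^{(t_n-t_0)\sA}x_0+\sum_{i=1}^n\Big(e^{(t_n-r_i)\sA}\hat\xi_i^{j_i}+e^{(t_n-t_i)\sA}Q_{t_i-r_i}^{1/2}\hat w_{3,i}\Big)+\ca L_{t_0,t_n}c(\zeta_n).
\]
Let $k=k_i$ be intermediate with $r_i+\eta_k\le t_n$. The mask $(k,r_i)$ is not alive at $t_n$. The terms of $x_n$ that involve $j_i$ add up to
\[
e^{(t_n-r_i-\eta_k)\sA}\big(e^{\eta_k\sA}\hat\xi_i^{j_i}+R_kM_k\omega_i^{j_i}\big),
\]
which does not depend on $j_i$, by \eqref{eq:merge}.

Since $m_k=1$ at the other scales, only the indices $j_i$ with $k_i$ intermediate and $t_n-\eta_{k_i}<r_i\le t_n$ matter. For a fixed $k$, these $r_i$ are distinct points of $\tau_k\mathbb Z$. So there are at most $\eta_k/\tau_k+1\le3\Lambda^{1-a}$ of them. There are at most $C\log\Lambda$ intermediate scales, and $m_k\le\Lambda^C$. The number of distinct calls is therefore at most
\[
\exp\big(C\Lambda^{1-a}\log^2\Lambda\big)=\eps^{-o(1)}.
\]
By Step 2, Algorithm 1 has cost at most $\eps^{-p-o(1)}$.

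\medskip

{\bf Step 4: masks that are not good.} Given the time of the calling vertex, a new mask $\omega^j$ is centered Gaussian with covariance at most $3I$. Thus $\E|M_k^{1/2}\omega^j|^2\le3\tau_k^2\Lambda^{-2}$. A nonzero centered Gaussian vector $\xi$ satisfies $\E\exp(|\xi|^2/(4\E|\xi|^2))\le2$. So the mask fails to be good with probability at most $2e^{-\Lambda^2/12}$. There are at most $\eps^{-C}$ new masks, and $|u(0,0)|\le C$. Returning $0$ on this event adds less than $\eps^2$ to the mean square error.

\medskip

{\bf Step 5: a general starting point.} Put $\rho=1+e^K|x|$. The data
\[
\rho^{-1}\phi(S(1)x+\cdot),\qquad\rho^{-1}\psi(t,S(t)x+\cdot,\rho y,\rho z)
\]
belong to $\mathscr D_L$, and their solution at the origin is $u(0,x)/\rho$. Apply the algorithm to them and multiply by $\rho$. The error is at most $C\eps(1+|x|)$. Finally, run the construction with a small multiple of $\eps$ and a slightly smaller $p$.
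\end{proof}

\begin{theorem}\label{MT2}
Fix $L\ge1$.
\begin{enumerate}
\item[\rm(a)] In case {\rm(W)} we have $\comp(\eps)\le\eps^{-2\max(1,\beta)-o(1)}$. For every such $A$ there is a Hilbert--Schmidt operator $B$, on an infinite dimensional $U$, with
\[
\lim_{\eps\to0}\frac{\log\comp(\eps)}{\log(1/\eps)}=2\max(1,\beta).
\]
For the Dirichlet Laplacian on a bounded domain of $\R^m$, this exponent is $\max(2,m)$.
\item[\rm(b)] In case {\rm(G)} we have $\comp(\eps)\le\eps^{-2\beta-o(1)}$. If $S$ is analytic and the covariance of $X_1$ has infinite rank, the limit above exists and equals $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{MT1} and Proposition \ref{prop:examples}. The lower bound $2\beta$ in (a) is Proposition \ref{prop:lower}. For the noise constructed there, the covariance of $X_1$ has infinite rank. It remains to obtain the lower bound $2$ whenever this rank is infinite. This is a known argument; compare \cite{CDMR}.

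For each $k$ there is $T\in L(H,\R^k)$ such that $TX_1$ is standard normal. Take $\psi=0$ and $\phi=c_k(\varphi/\gamma)\circ T$, where $\varphi$ is $1$-Lipschitz and supported in $[0,1]^k$. For small $c_k$ these data lie in $\mathscr D_1$, and $u(0,0)=c_k\int\varphi$. By Bakhvalov's theorem \cite{novak}, randomized integration of such functions with $n$ evaluations has worst case error at least $c_k'n^{-1/2-1/k}$. So the exponent is at least $2k/(k+2)$. Let $k\to\infty$.
\end{proof}

We close with a consequence for networks, obtained by freezing the randomness as in \cite{GHJW}. By a \emph{network} we mean a finite list of neurons with an affine output. Each neuron applies the ReLU to a continuous affine function of the input and of the earlier neurons. If only finitely many coordinates of the input are read, this is a Deep-H-Onet of \cite{castro} with skip connections.

\begin{corollary}
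In the setting of Theorem \ref{MT1}, suppose that $\phi$ and all the maps $\psi(t,\cdot)$ are networks with at most $\mathsf n$ neurons. Fix an orthonormal basis of $H$, and a probability measure $\mu$ with $\mathsf m^2=\int(1+|x|)^2d\mu<\infty$. Then some network with at most $C\mathsf n\,\eps^{-p}$ neurons, which reads finitely many coordinates, approximates $u(0,\cdot)$ in $L^2(\mu)$ within $2\mathsf m\eps$.
\end{corollary}

\begin{proof}
The scheme is linear between evaluations, so the factor $\rho$ in Step 5 cancels. The times, weights and recombinations do not depend on $x$. Each evaluation is made at $S(t)x$ plus a fixed vector, with $(y,z)$ a linear combination of earlier evaluations. Each realization of $\hat u(\cdot)$ is therefore a network of the stated size. By Fubini's theorem, one realization has error at most $\mathsf m\eps$. It is Lipschitz, so projecting its input on sufficiently many coordinates changes it by at most $\mathsf m\eps$ in $L^2(\mu)$.
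\end{proof}

\subsection{Comments}

\begin{itemize}
\item The noise of Proposition \ref{prop:lower} also fits case (G), with the weights $4^{-2k\beta}$ used there. So for the heat equation in dimension $m\ge3$, one and the same dynamics has exponent $2$ under the Lipschitz condition of \cite{castro}, and exponent $m$ under that of \cite{FT}.
\item In case (W), a nonlinear drift $Bb(x)$ with $b:H\to U$ bounded and Lipschitz is covered by adding $\langle b(x),z\rangle$ to $\psi$. This includes reaction-diffusion equations on an interval, with a bounded Lipschitz reaction term and space-time white noise.
\item The exponents count evaluations of $\phi$ and $\psi$. The remaining work is sampling and linear algebra in spaces of dimension $\eps^{-C}$, and we do not claim the same exponent for it. The terms $o(1)$ decay slowly, and we make no claim of practical efficiency.
\item We have not proved that $2\beta$ is sharp in case (G) when $\beta>1$. Multiplicative noise and drifts outside the range of $B$ are also left open. In those cases the weights and the steering controls are no longer given by Gaussian formulas.
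\end{itemize}

\end{document}
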